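\documentclass[american,DIV=12]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\Re}{\operatorname{\mathfrak{Re}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\disc}{B_{\mathbb{C}}(r,r)}

\begin{document}

\title{On a Short Proof of Well-posedness and Causality for a Class of Linear Control Problems.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} We give a short, self-contained proof of a theorem of Picard, Trostorff and Waurick. It states that an abstract linear control system in Hilbert space with a bounded analytic material law is well-posed and causal, provided that the state and observation blocks satisfy a strict positivity condition and dominate their coupling. We write the solution operator as the Abel sum of a power series in the operator of time integration. Causality is read off from this series, so neither the Paley--Wiener theorem nor a comparison of different exponential weights is needed.
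\end{abstract}

{\footnotesize
\noindent\textbf{Keywords and phrases:} linear control systems, evolutionary equations, well-posedness, causality, Abel summation

\noindent\textbf{Mathematics subject classification 2010:} 93C25 (Systems in abstract spaces), 93C05 (Linear systems), 47A60 (Functional calculus)
\par}

\tableofcontents

\section{Introduction}

In the simplest linear control system, a state $x$, a control $u$ and an observation $y$ are related by
\[
\dot{x}=\mathsf{A}x+\mathsf{B}u,\qquad y=\mathsf{C}x+\mathsf{D}u
\]
with matrix coefficients. Control and observation at the boundary make these coefficients unbounded, which is classically handled by the notion of admissibility (see \cite{Salamon,Weiss}). Memory effects make them non-local in time. Picard, Trostorff and Waurick \cite{PTW} cover both situations by collecting state and observation in one unknown $w$, subject to an evolutionary equation
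\[
\left(\partial_{0}M(\partial_{0}^{-1})+A\right)w=f+Bu
\]
in an exponentially weighted $L_{2}$-space. Here $\partial_{0}$ is the time derivative, $A$ is skew-selfadjoint, and the material law $M$ is a bounded analytic operator-valued function on the open disc $\disc$ with center and radius $r>0$.

Their main result, \cite[Theorem 3.2]{PTW}, assumes that the state block and the observation block of $\Re z^{-1}M(z)$ are bounded below by $c_{0}>0$ and $c_{1}>0$, and that the off-diagonal block $J$ satisfies $\|J\|^{2}<c_{0}c_{1}$. It concludes that the system has a bounded and causal solution operator. The proof in \cite{PTW} verifies that $\Re z^{-1}M(z)\geq c>0$ and then quotes Picard's theorem \cite{Picard}, which carries the rest of the work.

The simplest complete proof of Picard's theorem known to us is that of Seifert, Trostorff and Waurick \cite[Theorem 6.2.1 and Section 6.3]{STW}. One inverts $z^{-1}M(z)+A$ for each $z$, obtains a bounded analytic function $S$, and identifies the solution operator with $S(\partial_{0}^{-1})$. These steps are short. The longer part is the causality of $S(\partial_{0}^{-1})$, for which \cite{STW} offers two arguments.
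\begin{itemize}
\item One may first show that $S(\partial_{0}^{-1})$ does not depend on the exponential weight, and then let the weight parameter tend to infinity \cite[Theorem 5.3.6]{STW}. The independence requires moving an integral from one vertical line to another, estimating the horizontal pieces of the contour, and approximating in two weighted spaces at once (see also \cite[Lemmas 3.4--3.6]{Trostorff}).
\item One may first prove the vector-valued Paley--Wiener theorem, which identifies the Laplace transforms of $L_{2}$-functions on a half-line with a Hardy space \cite[Chapter 8]{STW}.
\end{itemize}
There are also proofs by truncated energy estimates. The one in \cite{PTWW} concerns material laws without memory. The one in \cite{PicardAcoustic} allows analytic material laws, but takes the causality of $M(\partial_{0}^{-1})$ as known.

We replace these arguments by a single formula. Since $S$ is analytic on a disc, it has a Taylor series $S(z)=\sum_{k}S_{k}(z-r)^{k}$ there, and dominated convergence gives
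\[
S(\partial_{0}^{-1})f=\lim_{\theta\uparrow1}\sum_{k=0}^{\infty}\theta^{k}S_{k}\left(\partial_{0}^{-1}-r\right)^{k}f.
\]
As $\partial_{0}^{-1}$ is integration over the past, every term vanishes for as long as $f$ does. The resulting proof of \cite[Theorem 3.2]{PTW} works with one fixed weight. Besides elementary facts on adjoints, it uses only the basic properties of the Fourier transform on $L_{2}$, Taylor expansion on a disc and dominated convergence. Independence of the weight becomes an immediate consequence instead of a prerequisite.

The simplification lies in this treatment of causality. The positivity estimate is taken from \cite{PTW}, and the pointwise inversion follows \cite{STW}; both are proved in full below. The link between causality and analyticity is classical \cite{FouresSegal}. So are our tools: Abel sums of operator power series underlie the functional calculus of Sz.-Nagy and Foia\c{s} \cite[Chapter III]{NF}, and expansions in a M\"obius transform of the Laplace variable underlie Laguerre inversion of the Laplace transform \cite{Weeks}. We are not aware of their earlier use in a proof of Picard's theorem.

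Section \ref{sec:prelim} fixes the setting and proves the formula above. Section \ref{sec:control} contains the theorem and its proof. In Section \ref{sec:boundary} we record how it applies to the boundary control systems of \cite{PTW}.

\section{Preliminaries}\label{sec:prelim}

In this section we introduce the time derivative and its functions, in the notation of \cite{PTW}. All Hilbert spaces are complex, and inner products are linear in the second argument. For $T\in L(H)$ we write $\Re T\geq c$ if $\Re\langle w|Tw\rangle\geq c|w|^{2}$ for all $w\in H$.

\begin{defn}
Let $H$ be a Hilbert space and $\nu>0$. We set
\[
H_{\nu,0}(\R;H)\coloneqq L_{2}(\R,e^{-2\nu t}\dd t;H)
\]
and write $\partial_{0}$ for the closure in this space of the derivative on $C_{c}^{\infty}(\R;H)$. A bounded linear operator $\mathcal{S}$ on $H_{\nu,0}(\R;H)$ is \emph{causal} if, for every $a\in\R$, the function $\mathcal{S}f$ vanishes on $(-\infty,a]$ whenever $f$ does. Equivalently, $\chi_{(-\infty,a]}\mathcal{S}\chi_{(-\infty,a]}=\chi_{(-\infty,a]}\mathcal{S}$ for all $a$.
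\end{defn}

\begin{rem}\label{rem:basic}
We use the following standard facts (for (a) and (b) see \cite[Section 1.1]{Waurick}).
\begin{enumerate}[(a)]
\item By Plancherel's theorem, the Fourier--Laplace transform
\[
\widehat{f}(t)\coloneqq\frac{1}{\sqrt{2\pi}}\int_{\R}e^{-(\ii t+\nu)s}f(s)\dd s
\]
extends from test functions to a unitary map of $H_{\nu,0}(\R;H)$ onto $L_{2}(\R;H)$. It turns $\partial_{0}$ into multiplication by $\ii t+\nu$ with maximal domain.

\item The inverse of $\partial_{0}$ is convolution with $\chi_{[0,\infty)}$, that is,
\begin{equation}\label{eq:integral}
(\partial_{0}^{-1}f)(t)=\int_{-\infty}^{t}f(s)\dd s.
\end{equation}

\item A closed operator $A$ in $H$ acts pointwise on $H$-valued functions. The graph of this extension, again denoted by $A$, consists of all square-integrable functions with values in the graph of $A$. The latter graph is a Hilbert space. Applying (a) to it, we see that $f\in D(A)$ if and only if $\widehat{f}\in D(A)$, and that then $\widehat{Af}=A\widehat{f}$.
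\end{enumerate}
\end{rem}

From now on let $r>0$ and $\nu>\frac{1}{2r}$. For $z\neq0$ the inequality $|z-r|<r$ is equivalent to $\Re z^{-1}>\frac{1}{2r}$. Hence
\[
z_{t}\coloneqq\frac{1}{\ii t+\nu}\in\disc\qquad(t\in\R).
\]

\begin{defn}
A \emph{linear material law} is a bounded analytic function $\Phi\colon\disc\to L(H)$. We put $\|\Phi\|_{\infty}\coloneqq\sup_{z}\|\Phi(z)\|$ and define the operator $\Phi(\partial_{0}^{-1})$ on $H_{\nu,0}(\R;H)$ by
\[
\left(\Phi(\partial_{0}^{-1})f\right)^{\wedge}(t)\coloneqq\Phi(z_{t})\widehat{f}(t).
\]
\end{defn}

By Remark \ref{rem:basic}, we have $\|\Phi(\partial_{0}^{-1})\|\leq\|\Phi\|_{\infty}$, and for a polynomial $\Phi$ the definition amounts to substituting $\partial_{0}^{-1}$ for $z$.

\begin{lem}\label{lem:abel}
Let $\Phi$ be a linear material law with Taylor series $\sum_{k=0}^{\infty}\Phi_{k}(z-r)^{k}$. Then
\begin{equation}\label{eq:abel}
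\Phi(\partial_{0}^{-1})f=\lim_{\theta\uparrow1}\sum_{k=0}^{\infty}\theta^{k}\Phi_{k}\left(\partial_{0}^{-1}-r\right)^{k}f
\end{equation}
in $H_{\nu,0}(\R;H)$ for every $f\in H_{\nu,0}(\R;H)$. In particular, $\Phi(\partial_{0}^{-1})$ is causal.
\end{lem}

\begin{proof}
Let $0<\theta<1$. The Taylor series converges to $\Phi$ uniformly for $|z-r|\leq\theta r$. Thus
\[
\Psi_{\theta}(z)\coloneqq\Phi\left(r+\theta(z-r)\right)=\sum_{k=0}^{\infty}\theta^{k}\Phi_{k}(z-r)^{k}
\]
uniformly on all of $\disc$, and so the series in \eqref{eq:abel} converges to $\Psi_{\theta}(\partial_{0}^{-1})f$. Moreover, $\|\Psi_{\theta}\|_{\infty}\leq\|\Phi\|_{\infty}$ and $\Psi_{\theta}\to\Phi$ pointwise as $\theta\uparrow1$. By dominated convergence,
\[
\left|\Psi_{\theta}(\partial_{0}^{-1})f-\Phi(\partial_{0}^{-1})f\right|_{\nu,0}^{2}
=\int_{\R}\left|\left(\Psi_{\theta}(z_{t})-\Phi(z_{t})\right)\widehat{f}(t)\right|^{2}\dd t\to0,
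\]
which proves \eqref{eq:abel}. If $f$ vanishes on $(-\infty,a]$, then by \eqref{eq:integral} so does every term in \eqref{eq:abel}, and hence so do the sums and their limit.
\end{proof}

\section{Abstract Linear Control Systems}\label{sec:control}

In this section we state and prove the theorem. Let $H_{0},H_{1},U,Y$ be Hilbert spaces, put $H\coloneqq H_{0}\oplus H_{1}\oplus Y$, and let $F\colon D(F)\subseteq H_{0}\to H_{1}$ be linear, densely defined and closed.

\begin{defn}[{\cite[Definition 3.1]{PTW}}]\label{def:system}
Let $K\colon\disc\to L(H_{0}\oplus H_{1})$ be a linear material law. Let $M_{1,22}\in L(Y)$, and let $M_{1,i2}\in L(Y;H_{i})$ and $M_{1,2i}\in L(H_{i};Y)$ for $i\in\{0,1\}$. Set
\[
M(z)\coloneqq\begin{pmatrix}K(z)&0\\0&0\end{pmatrix}
+z\begin{pmatrix}0&\begin{pmatrix}M_{1,02}\\M_{1,12}\end{pmatrix}\\
\begin{pmatrix}M_{1,20}&M_{1,21}\end{pmatrix}&M_{1,22}\end{pmatrix},
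\qquad
A\coloneqq\begin{pmatrix}0&F^{\ast}&0\\-F&0&0\\0&0&0\end{pmatrix},
\]
where $D(A)=D(F)\oplus D(F^{\ast})\oplus Y$. Given $B\in L(H_{\nu,0}(\R;U);H_{\nu,0}(\R;H))$, the \emph{abstract linear control system} $\mathcal{C}_{M,F,B}$ is the equation
\[
\mathcal{T}w=f+Bu,\qquad\mathcal{T}\coloneqq\partial_{0}M(\partial_{0}^{-1})+A,
\]
for $w=(x,\xi,y)$. The domain of $\mathcal{T}$ in $H_{\nu,0}(\R;H)$ is the intersection of the domains of its two summands. The system is \emph{well-posed} if, for all sufficiently large $\nu$, the operator $\mathcal{T}$ has a densely defined bounded inverse. The continuous extension of this inverse is the \emph{solution operator}.
\end{defn}

The coupling of state and observation is measured by
\[
J\coloneqq\frac{1}{2}\begin{pmatrix}M_{1,02}+M_{1,20}^{\ast}\\M_{1,12}+M_{1,21}^{\ast}\end{pmatrix}\in L(Y;H_{0}\oplus H_{1}).
\]
The following is \cite[Theorem 3.2]{PTW}, with the constants and the solution operator made explicit.\footnote{In the statement in \cite{PTW}, the function $K$ appears under the name $N$.}

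\begin{thm}\label{thm:main}
Let $\mathcal{C}_{M,F,B}$ be an abstract linear control system with $\Re z^{-1}K(z)\geq c_{0}>0$ for all $z\in\disc$ and $\Re M_{1,22}\geq c_{1}>0$. Suppose that, for some $\delta>0$,
\[
c\coloneqq\min\left\{c_{0}-\delta\|J\|,\;c_{1}-\tfrac{1}{\delta}\|J\|\right\}>0.
\]
Then $\mathcal{C}_{M,F,B}$ is well-posed and its solution operator is causal. More precisely,
\[
S(z)\coloneqq\left(z^{-1}M(z)+A\right)^{-1}
\]
defines a linear material law with $\|S\|_{\infty}\leq1/c$, and the solution operator is $S(\partial_{0}^{-1})$ for every $\nu>\frac{1}{2r}$.
\end{thm}

\begin{proof}
\emph{$S$ is a linear material law.} Put $Q(z)\coloneqq z^{-1}M(z)$. For $w=(v,y)$ with $v\in H_{0}\oplus H_{1}$ and $y\in Y$, the inequality $2|v||y|\leq\delta|v|^{2}+\delta^{-1}|y|^{2}$ gives
\[
\Re\langle w|Q(z)w\rangle
=\Re\langle v|z^{-1}K(z)v\rangle+2\Re\langle v|Jy\rangle+\Re\langle y|M_{1,22}y\rangle\geq c|w|^{2}.
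\]
Since $F^{\ast\ast}=F$, we have $A^{\ast}=-A$, and so $\Re\langle w|Aw\rangle=0$ for $w\in D(A)$. By the Cauchy--Schwarz inequality, the closed operator $Q(z)+A$ and its adjoint $Q(z)^{\ast}-A$ therefore satisfy
\[
|(Q(z)+A)w|\geq c|w|,\qquad|(Q(z)^{\ast}-A)w|\geq c|w|\qquad(w\in D(A)).
\]
The first inequality shows that $Q(z)+A$ is injective with closed range, and the second that this range is dense. Thus $S(z)\in L(H)$ exists and $\|S(z)\|\leq1/c$. The identity
\[
S(z)-S(\zeta)=S(z)\left(Q(\zeta)-Q(z)\right)S(\zeta)
\]
shows that $S$ is continuous and then, after division by $z-\zeta$, that $S$ is analytic.

\emph{$S(\partial_{0}^{-1})$ is the solution operator.} If $\mathcal{T}w=f$, then $(Q(z_{t})+A)\widehat{w}(t)=\widehat{f}(t)$ for almost every $t$, and hence $w=S(\partial_{0}^{-1})f$. So $\mathcal{T}$ is injective, and its inverse is a restriction of the bounded operator $S(\partial_{0}^{-1})$. Now let $f\in D(\partial_{0})$ and put $w\coloneqq S(\partial_{0}^{-1})f$. Then $\widehat{w}(t)=S(z_{t})\widehat{f}(t)\in D(A)$, and
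\[
|Q(z_{t})\widehat{w}(t)|\leq\frac{\|M\|_{\infty}}{c}\left|(\ii t+\nu)\widehat{f}(t)\right|,
\qquad
A\widehat{w}(t)=\widehat{f}(t)-Q(z_{t})\widehat{w}(t).
\]
Hence $Q(z_{t})\widehat{w}(t)$ and $A\widehat{w}(t)$ are square-integrable in $t$, with sum $\widehat{f}(t)$. By Remark \ref{rem:basic} this means that $w\in D(\mathcal{T})$ and $\mathcal{T}w=f$. Thus the range of $\mathcal{T}$ contains the dense set $D(\partial_{0})$.

Finally, $S(\partial_{0}^{-1})$ is causal by Lemma \ref{lem:abel}.
\end{proof}

\begin{rem}
$\,$
\begin{enumerate}[(a)]
\item A number $\delta$ as in Theorem \ref{thm:main} exists if and only if $\|J\|^{2}<c_{0}c_{1}$. Indeed, for $J\neq0$ the requirement reads $\|J\|/c_{1}<\delta<c_{0}/\|J\|$.

\item The solution does not depend on the weight. Let $f\in H_{\nu,0}(\R;H)\cap H_{\mu,0}(\R;H)$ with $\nu,\mu>\frac{1}{2r}$, and apply \eqref{eq:abel} to $\Phi=S$. By \eqref{eq:integral} the terms are the same functions for both weights. Convergence in either space implies convergence in $L_{2,\mathrm{loc}}(\R;H)$, so the sums and their limits agree as well.

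\item In \cite{PTW} the source term may lie in the completion $H_{\nu,-k}(\R;H)$ of $H_{\nu,0}(\R;H)$ with respect to $|\partial_{0}^{-k}\cdot|_{\nu,0}$, where $k\in\mathbb{N}$. Since $S(\partial_{0}^{-1})$ commutes with $\partial_{0}^{-1}$, it extends to each of these spaces with norm at most $1/c$.

\item Theorem \ref{thm:main} in turn implies the causality statement of Lemma \ref{lem:abel}, so every proof of the theorem has to establish that statement in some form. To see this, let $\Phi$ be a linear material law on $H_{0}$ and let $b>s\coloneqq\|\Phi\|_{\infty}$. Take $H_{1}=Y=\{0\}$ and $K(z)\coloneqq z(b+\Phi(z))^{-1}$. Then $\Re z^{-1}K(z)\geq(b-s)/(b+s)^{2}$, and the solution operator is $b+\Phi(\partial_{0}^{-1})$.
\end{enumerate}
\end{rem}

\section{Boundary Control Systems}\label{sec:boundary}

Boundary control and observation enter in \cite[Section 4]{PTW} through the choice of $F$. It combines an operator $G$, typically a gradient, with an operator $C$, typically a trace.

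\begin{cor}
Let $W$ and $V$ be Hilbert spaces. Let $G\colon D(G)\subseteq H_{0}\to W$ be linear, densely defined and closed, and let $C\colon D(G)\to V$ be linear and bounded with respect to the graph norm of $G$. With either choice of sign, set
\[
F\coloneqq\pm\begin{pmatrix}-G\\C\end{pmatrix}\colon D(G)\subseteq H_{0}\to H_{1}\coloneqq W\oplus V.
\]
If $M$ satisfies the hypotheses of Theorem \ref{thm:main}, then $\mathcal{C}_{M,F,B}$ is well-posed with a causal solution operator.
\end{cor}

\begin{proof}
The graph norms of $F$ and $G$ are equivalent. Hence $F$ is densely defined and closed, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{example}
The visco-elastic system in \cite[Section 5]{PTW} has the following shape. One has $U=V=Y$ and
\[
K(z)=\begin{pmatrix}K_{0}(z)&0\\0&z\end{pmatrix},\qquad
M_{1,21}=\begin{pmatrix}0&\sqrt{2}\end{pmatrix},\qquad M_{1,22}=1,
\]
where $K_{0}$ is a linear material law on $H_{0}\oplus W$ and the other $M_{1,ij}$ vanish. Thus $\|J\|=1/\sqrt{2}$. If $\Re z^{-1}K_{0}(z)\geq1$ on $\disc$, we may take $c_{0}=c_{1}=\delta=1$. The solution operator is then causal and has norm at most $2+\sqrt{2}$ for every $\nu>\frac{1}{2r}$.
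\end{example}

\end{document}
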